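\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Smooth Strongly Convex Penalized Consensus with Low-Dimensional Agents Needs Only $\kappa^{o(1)}$ Iterations on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the penalized form of distributed optimization, in which $n$ agents with variables in $\R^p$ are coupled by a graph Laplacian. The local costs are smooth and strongly convex with condition number $\kappa$. In one iteration every agent evaluates its cost and gradient once; other local computation is exact and is not counted. The accelerated bound of $\sqrt\kappa\log(1/\epsilon)$ iterations is optimal when $p$ is unrestricted, while cutting-plane bounds grow with $n$. We give a deterministic algorithm that needs $\exp(O(\sqrt{\log\kappa\,\log(p\log\kappa)}))\log(1/\epsilon)$ iterations for $p\le\kappa$, whatever the network and the penalty coefficient. The dependence on $\kappa$ is thus subpolynomial whenever $p=\kappa^{o(1)}$. For fixed $p$, a variant makes it polylogarithmic. Both algorithms exchange only $p$-vectors between neighbors. Up to these factors and a logarithm, their communication is optimal among bounds independent of $n$. The proof constructs a good point for each agent as one common Lipschitz function of its iterates.
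\end{abstract}

\section{INTRODUCTION}
A group of $n$ agents, each holding a private cost $f_i:\R^p\to\R$ and linked by a network with weight matrix $W$, seeks the minimizer of
\begin{equation}\label{P}
F(x)=\sum_{i=1}^n f_i(x^i)+\frac1{2\lambda}x^T(I-W\otimes I)x,\qquad x=(x^1,\dots,x^n)\in\R^{np}.
\end{equation}
Decentralized gradient descent and its Newton-type refinements \cite{mokhtari,bajovic} solve \eqref{P} in place of the consensus problem $\min_y\sum_if_i(y)$. It is also a model in its own right in personalized learning \cite{sadiev}. An algorithm spends two resources: iterations, in which the agents evaluate their costs in parallel, and rounds of communication.

Xu, Guo, Lu and Zhang \cite{xu} used optimal control to derive a second-order method for \eqref{P}. It communicates more at each successive iteration in order to converge superlinearly, and a truncated version trades one resource against the other. This raises the question of how few iterations are possible, and how much communication the saving requires.

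Let the costs be $m$-strongly convex and $M$-smooth, with $\kappa=M/m$. A superlinear rate does not settle the question. If $F$ is quadratic and its Hessian has the eigenvalue $m$, then $k$ iterations of the method of \cite{xu} multiply one error component by $(1-\eta m)^{k(k+1)/2}$, where $\eta<2/M$. Halving that component takes order $\sqrt\kappa$ iterations. Accelerated gradient methods need order $\sqrt\kappa\log(1/\epsilon)$ iterations, which is optimal when $p$ is unrestricted \cite{sadiev,ny}. For small $p$, a lone agent does exponentially better with cutting planes \cite{ny}, but \eqref{P} has $np$ unknowns. The method of Dong et al.\ \cite{dong} uses a total number of evaluations nearly linear in $np$. It chooses them one after another, so its iteration bound grows with $n$. Bundle methods with one model per agent query all agents at once and perform well in practice \cite{pzb}, and scalar variables admit special scaling techniques \cite{hs}. For general fixed $p$, we know of no earlier bound that is independent of $n$ and improves on $\sqrt\kappa$.

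We show that low local dimension can be exploited on networks of any size. For every integer $1\le J\le\log\kappa$, relative accuracy $\epsilon$ is reached in
\[
(p\log\kappa)^{O(J)}\,\kappa^{4/J}\log(1/\epsilon)
\]
iterations (Theorem \ref{T1}). For fixed $p$, $O((\log\kappa)^{2p+9}\log(1/\epsilon))$ iterations suffice (Theorem \ref{T2}). These bounds do not involve $n$, $W$ or $\lambda$. They hold from any starting point, use no Hessians, and come with nearly optimal worst-case communication. They count evaluations and messages in exact arithmetic. We do not bound the other local computation, and the constants are large.

The algorithm is Kelley's cutting-plane method \cite{kelley} with one model per agent and additional local queries. If its lower bound stalls, every agent has a point at which its cost is close to an affine minorant that it already holds. The difficulty is that these points must fit together across the edges. We choose all of them by the same Lipschitz function of the agent's own iterates, and a common Lipschitz map increases Laplacian energy by a factor that does not depend on the graph. For fixed $p$, the map comes from the selection theorem of Fefferman and Shvartsman \cite{fs}. For general $p$ we construct it directly. That construction borrows from determinant-based regret bounds \cite{aw}, spanners \cite{ak}, outlier removal and peeling \cite{dv,ahy}, and shifted or random grids \cite{chan,ln}.

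Section \ref{s2} fixes the model. Section \ref{s3} presents the algorithm and its variant, Section \ref{s4} analyzes them, and Section \ref{s5} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, $\|x\|_Q^2=x^TQx$, and $\B$ is the closed unit ball of $\R^p$. Sequences $D=(d_1,\dots,d_N)$ of vectors carry the norm $\|D\|_\infty=\max_k\|d_k\|$. The symbol $\preceq$ denotes the semidefinite order, and $G^+$ is the pseudoinverse of $G$. A tangent of a convex function is the affine minorant given by its value and a subgradient at a point. Logarithms are to base $2$, and powers of two may have negative exponents. Constants in $O(\cdot)$ are absolute unless $p$ is said to be fixed, and those in $O_p(\cdot)$ depend only on $p$.

\section{PROBLEM FORMULATION}\label{s2}
The matrix $W=(w_{ij})$ is symmetric, nonnegative and stochastic, and $w_{ij}=0$ when distinct agents $i,j$ are not neighbors. The coefficient $\lambda>0$ is arbitrary.

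\begin{assumption}\label{A1}
Every $f_i$ is $m$-strongly convex, with $m>0$, and has an $M$-Lipschitz gradient.
\end{assumption}

Enlarging $M$ if necessary, we take $\kappa=M/m\ge4$. Each agent knows $m,M,\lambda,p$ and its own row of $W$. In an \emph{iteration}, each agent queries $(f_i,\nabla f_i)$ at no more than one point. In a \emph{communication round}, each agent sends one vector of $\R^p$ to its neighbors. Let $x_*$ be the minimizer of $F$ and $F_*=F(x_*)$. Given a starting point $x_{\rm in}$, an \emph{$\epsilon$-solution} is a point $x$ with $F(x)-F_*\le\epsilon(F(x_{\rm in})-F_*)$.

Set $\phi_i=f_i-\frac m2\|\cdot\|^2$. This function is convex with an $(M-m)$-Lipschitz gradient, and
\begin{equation}\label{Q}
F(x)=\sum_i\phi_i(x^i)+\tfrac12\|x\|_Q^2,\qquad
\|x\|_Q^2=m\sum_i\|x^i\|^2+\frac1\lambda\sum_{i<j}w_{ij}\|x^i-x^j\|^2 .
\end{equation}
We have $mI\preceq Q\preceq m\kappa_\lambda I$, where $\kappa_\lambda=1+2/(\lambda m)$. Since $F$ is $\kappa$-smooth in the norm $\|\cdot\|_Q$,
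\begin{equation}\label{smooth}
\frac1{2\kappa}\|\nabla F(x)\|_{Q^{-1}}^2\le F(x)-F_*\le\frac\kappa2\|x-x_*\|_Q^2 .
\end{equation}

\section{DISTRIBUTED OPTIMIZATION METHOD VIA LIPSCHITZ SELECTION}\label{s3}
We first describe the algorithm in terms of an abstract rule for choosing local queries. We then give one rule for arbitrary dimension and a simpler one for fixed dimension.

\subsection{Algorithm Development}
Agent $i$ keeps a model $\hat\phi_i$, the maximum of the tangents of $\phi_i$ at all points it has queried. Thus $\hat F(x)=\sum_i\hat\phi_i(x^i)+\frac12\|x\|_Q^2$ is a lower bound on $F$ that increases over time. It can be minimized by communication alone.

\begin{lemma}\label{Lsolve}
Let $\hat x$ minimize $\hat F$ and let $0<\delta<1$. There is a procedure $\mathrm{Solve}(x)$ that uses $O(\sqrt{\kappa_\lambda}\log(2\kappa_\lambda/\delta))$ rounds and no queries, and returns $x_+$ and $g$ with $g^i\in\partial\hat\phi_i(x_+^i)$. Its residual $e=g+Qx_+$ satisfies
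\begin{equation}\label{solve}
\|x_+-\hat x\|_Q\le\|e\|_{Q^{-1}}\le\delta\|x-\hat x\|_Q,\qquad
\hat F(x_+)\le\min\hat F+\tfrac12\|e\|_{Q^{-1}}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Treat $\frac12\|x\|_Q^2$ as the smooth part of $\hat F$. A proximal gradient step of length $1/(m\kappa_\lambda)$ then takes one round. One such step does not increase the distance to $\hat x$, and leaves an objective gap of at most $\frac12m\kappa_\lambda\|x-\hat x\|^2$. A further $t$ accelerated steps \cite[Thm.~10.42]{beck} give a point $y$ with
\[
\|y-\hat x\|^2\le2\kappa_\lambda(1-\kappa_\lambda^{-1/2})^t\|x-\hat x\|^2 .
\]
A last plain step gives $x_+$ and the subgradient $g=m\kappa_\lambda(y-x_+)-Qy$. Then $e=(m\kappa_\lambda I-Q)(y-x_+)$ has norm at most $2m\kappa_\lambda\|y-\hat x\|$. For $t$ of the stated order this is at most $\delta m\|x-\hat x\|$, which gives the upper bound on $\|e\|_{Q^{-1}}$. The other two inequalities hold because $e\in\partial\hat F(x_+)$ and $\hat F$ is $1$-strongly convex in $\|\cdot\|_Q$.
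\end{proof}

Call a differentiable convex function $\psi:\R^p\to\R$ \emph{admissible} if $0\le\psi\le1$ and $\|\nabla\psi\|\le1$ on $2\B$.

\begin{definition}\label{D1}
A \emph{query rule} is a deterministic procedure with $N$ steps. At step $k$ it queries an admissible $\psi$ at points of $2\B$, and then receives a point $d_k\in\B$. Let $\psi_k$ be the maximum of $0$ and the tangents obtained in steps $1,\dots,k$. The rule has \emph{type} $(N,A,\Lambda,\zeta)$, with $\Lambda\ge1$, if it makes at most $A$ queries in total and there is a $\Lambda$-Lipschitz map $\Phi:\B^N\to2\B$ with the following property. For every admissible $\psi$, every $D=(d_1,\dots,d_N)$ and every $b\ge0$, the condition
\begin{equation}\label{hyp}
\psi_k(d_k)\le b\quad\text{for all $k$, with at most one exception,}
\end{equation}
implies $\psi(\Phi(D))\le2b+\zeta$.
\end{definition}

Note that $\psi_k$ is $1$-Lipschitz. The map $\Phi$ does not depend on $\psi$, and the algorithm never computes it. Given a rule of type $(N,A,\Lambda,\zeta)$, Algorithm \ref{alg} is run with
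\begin{equation}\label{par}
\zeta=\frac1{240\kappa},\qquad P=700\Lambda^2N,\qquad\delta=\frac1{16\sqrt P}.
\end{equation}
A phase starts from an output $(x_0,g_0)$ of Solve. Using its model at that moment, agent $i$ defines
\[
\ell_i(y)=\hat\phi_i(x_0^i)+(g_0^i)^T(y-x_0^i),\qquad h_i(d)=(\phi_i-\ell_i)(x_0^i+d)\ge0 .
\]
For each scale $\rho>0$, it sets
\[
\nu_{i,\rho}=2h_i(0)+4M\rho^2,\qquad\psi_{i,\rho}(d)=h_i(\rho d)/\nu_{i,\rho}.
\]
The function $\psi_{i,\rho}$ is admissible. Indeed, $h_i$ is nonnegative and $M$-smooth, so $\|\nabla h_i(0)\|^2\le2Mh_i(0)$. For $\|z\|\le2\rho$ this gives $h_i(z)\le2h_i(0)+M\|z\|^2\le\nu_{i,\rho}$ and $\rho\|\nabla h_i(z)\|\le h_i(0)+\frac52M\rho^2\le\nu_{i,\rho}$.

\begin{algorithm}[H]
\caption{Distributed cutting-plane method.}\label{alg}
\begin{algorithmic}[1]
\STATE Initialization: each agent $i$ queries $x_{\rm in}^i$. Set $(x_0,g_0)=\mathrm{Solve}(x_{\rm in})$.
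\FOR{each phase}
\STATE Each agent $i$ forms $\ell_i$ and then queries $x_0^i$.
\FOR{$k=1,\dots,N$}
\STATE Each agent $i$ sets $R=\max_{1\le j<k}\|d_j^i\|$, with $R=0$ if $k=1$.
\STATE For every power of two $\rho\in[R,R/\zeta]$, agent $i$ runs the rule on $\psi_{i,\rho}$ with inputs $d_1^i/\rho,\dots,d_{k-1}^i/\rho$, up to and including the queries of step $k$. It adds the resulting tangents of $\phi_i$ to its model.
\STATE Set $(x_k,g_k)=\mathrm{Solve}(x_{k-1})$ and $d_k=x_k-x_0$.
\ENDFOR
\STATE Set $(x_0,g_0)=(x_N,g_N)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 6 is allotted $A(1+\log(1/\zeta))$ iterations. The schedule is therefore fixed in advance, and no global quantity is ever computed. Both rules below use the following subroutine.

\begin{lemma}\label{Lcog}
Let $E\subset\R^q$ be nonempty, compact and convex, let $u:E\to[0,U]$ be convex and continuous, and let $0<\upsilon\le U$. With $O(q\log(2U/\upsilon))$ queries one can find tangents of $u$ such that every nonnegative function majorizing them is at least $\min_Eu-\upsilon$ on $E$.
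\end{lemma}
\begin{proof}
Run the center-of-gravity method in the affine hull of $E$. After $t$ queries, its best value is within $O(U(1-1/\mathrm e)^{t/q})$ of the minimum \cite[Thm.~2.1]{bubeck}. Let $\tilde u$ be the maximum of $0$ and the tangents found. It takes values in $[0,U]$ and admits the same oracle answers, so the guarantee applies to $\tilde u$ as well. Hence $\min_E\tilde u\ge\min_Eu-\upsilon$ for $t$ of the stated order.
\end{proof}

\subsection{A Query Rule for Arbitrary Dimension}\label{sgen}
Fix $\zeta\le1/4$ and an integer $1\le J\le\log(1/\zeta)$. For $0\le j\le J$, put
\begin{gather*}
r=\frac{\zeta}{6\sqrt p},\qquad K=r^{-1/J}\ge2,\qquad r_j=K^{-j},\qquad q=1+pJ,\\
N_j=100s^4(16Js^3)^{J-j},\qquad N=N_0,\qquad H=NpJ(p+1)^J+1 .
\end{gather*}
Here $s$ is the least positive integer with $s\ge2q^2\log(4Nq/r^2)$. Since $\log N=O(J\log(2Js))$, we have $s\le(p\log(1/\zeta))^{O(1)}$.

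For a \emph{shift} $a\in\{0,\dots,H-1\}$, define the coordinatewise rounding $[d]_j=r_j\lfloor d/r_j+a/H\rfloor$, so that $\|[d]_j-d\|\le\sqrt p\,r_j$. The \emph{level-$j$ data} are the integer vectors
\[
U_{k,j}=\big(1,\,[d_k]_1/r_1,\,\dots,\,[d_k]_j/r_j\big),\qquad k=1,\dots,N,
\]
with $U_{k,0}=1$. For an index set $S$, write $G_j(S)=\sum_{k\in S}U_{k,j}U_{k,j}^T$.

The \emph{level-$j$ core} of $S$ is built by scanning $S$ in increasing order. Index $k$ joins the current core $S'$, initially empty, unless $U_{k,j}U_{k,j}^T\preceq G_j(S')$. \emph{Peeling} $S$ means deleting its core. Lemma \ref{Lchain} below shows that a core has fewer than $s$ elements. For $k\in S$, the vector $U_{k,j}$ is a combination of the core vectors chosen up to time $k$, with coefficients in $[-1,1]$. We take the coefficient vector of least norm and pad it with zeros to length $s$.

A \emph{track} consists of the following choices.
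\begin{itemize}
\item A shift $a$ and integers $l_1,\dots,l_J\in\{1,\dots,s\}$. They define $S_0=\{1,\dots,N\}$ and the sets $S_j$, where $S_j$ is $S_{j-1}$ peeled $l_jN_j$ times at level $j$. Put $u_k=(1,[d_k]_J)$ for $k\in S_J$ and $u_k=0$ otherwise.
\item An index $o\le s$ and a sign. They define weights $\omega_k=1\pm c_{k,o}\in[0,2]$ for $k\in S_J$, where $c_{k,1},\dots,c_{k,s}$ are the coefficients of $U_{k,J}$ on the level-$J$ core of $S_J$. Put $\omega_k=0$ otherwise.
\item A power of two $\beta\in[r,16\sqrt N]$.
\end{itemize}
On each track, $u_k$ and $\omega_k$ depend only on $d_1,\dots,d_k$. Define
\[
v_k=\sum_{j\le k}\omega_ju_j,\qquad\Gamma_k=r^2I+\sum_{j\le k}u_ju_j^T .
\]
Let $\psi^\circ(t,td)=t\psi(d)$ on the cone $\mathcal U=\{(t,td):t\ge0,\ d\in2\B\}$.

At step $k$, for every track, the rule applies Lemma \ref{Lcog} with $\upsilon=r^4/(18\beta)$ to the function
\begin{equation}\label{sub}
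u\mapsto\psi^\circ(u)+\frac\beta2\|u-v_{k-1}\|^2_{\Gamma_{k-1}^{-1}}
\quad\text{on}\quad
E=\big\{u\in\mathcal U:\|u-v_{k-1}\|_{\Gamma_{k-1}^{-1}}\le\|v_{k-1}\|_{\Gamma_{k-1}^{-1}}\big\}.
\end{equation}
A tangent at $(t,td)$ costs one query of $\psi$ at $d$. Since $\|v_{k-1}\|_{\Gamma_{k-1}^{-1}}\le2\sqrt N$, we have $t\le8N$ on $E$, and the function is at most $(8+2\beta)N$ there. Each application thus costs $O(p\log(N/r))$ queries. There are $O(Hs^{J+1}\log(N/r))$ tracks, so
\begin{equation}\label{size}
N,\ H,\ A\le(p\log(1/\zeta))^{O(J)} .
\end{equation}

\subsection{A Variant for Fixed Dimension}\label{sfix}
Let $r=\zeta/5$, and let $\bar d_k$ be a nearest point to $d_k$ in the grid $(r/\sqrt p)\mathbb Z^p$. Take $N=\lceil C'_p\log^2(1/\zeta)\rceil$, where $C'_p$ is a sufficiently large constant depending only on $p$. For every nonempty set $S$ of at most $p+1$ indices, as soon as its points have been received, the rule applies Lemma \ref{Lcog} with $\upsilon=r$ to $\psi$ on
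\[
E_S=2\B\cap\Big\{\sum_{j\in S}c_j\bar d_j:\ \sum_{j\in S}c_j=1,\ |c_j|\le2\Big\}.
\]
This takes $A=O_p(N^{p+1}\log(1/\zeta))$ queries.

\section{CONVERGENCE ANALYSIS}\label{s4}
We first show that any rule in the sense of Definition \ref{D1} gives a linear rate that does not depend on the network. We then determine the types of the two rules.

\begin{proposition}\label{Pmain}
Let Assumption \ref{A1} hold, and run Algorithm \ref{alg} with a rule of type $(N,A,\Lambda,\zeta)$ and the parameters \eqref{par}. After $t$ phases,
\[
F(x_0)-F_*\le4\kappa^2\Big(1-\frac1{2P}\Big)^t\big(F(x_{\rm in})-F_*\big).
\]
A phase takes $O(NA\log\kappa)$ iterations and $O(N\sqrt{\kappa_\lambda}\log(\kappa_\lambda P))$ rounds.
\end{proposition}
\begin{proof}
The costs follow from the schedule. Let $V$ and $V'$ be the values of $\min\hat F$ at the start and end of a phase, and let $e_k$ be the residual of $x_k$. Suppose that
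\begin{equation}\label{inv}
F_*-V\le\sigma^2/2,\qquad\|e_0\|_{Q^{-1}}\le4\delta\sigma .
\end{equation}
We show that \eqref{inv} holds in the next phase with $\sigma^2$ replaced by $(1-\frac1{2P})\sigma^2$.

\emph{Step 1: bounds on the iterates.} The minimizer $\hat x$ of any model in the phase satisfies $\frac12\|\hat x-x_*\|_Q^2\le\hat F(x_*)-\min\hat F\le\sigma^2/2$. By \eqref{solve} and induction, $\|x_k-x_*\|_Q\le2\sigma$ for $k\ge0$, and $\|e_k\|_{Q^{-1}}\le3\delta\sigma$ for $k\ge1$. The last bound gives the second part of \eqref{inv} for the next phase.

Put $\xi=16\delta^2\sigma^2$ and $\mathcal L(x)=\sum_i\ell_i(x^i)+\frac12\|x\|_Q^2$. Then $V\le\mathcal L(x_0)\le V+\xi/2$ and $\mathcal L(x_0+d)=\mathcal L(x_0)+e_0^Td+\frac12\|d\|_Q^2$. Since $|e_0^Td|\le\xi+\frac14\|d\|_Q^2$,
\begin{equation}\label{L}
V-\xi+\tfrac14\|d\|_Q^2\le\mathcal L(x_0+d)\le V+2\xi+\|d\|_Q^2 .
\end{equation}
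Let $B_k^i=(\hat\phi_i-\ell_i)(x_k^i)\ge0$, taken with the model used to compute $x_k$. That model has value $\mathcal L(x_k)+\sum_iB_k^i\le V'+\xi/2$ at $x_k$. Hence
\begin{equation}\label{gain}
\sum_iB_k^i+\tfrac14\|d_k\|_Q^2\le\Delta:=V'-V+2\xi .
\end{equation}
By \eqref{smooth} we also have
\begin{equation}\label{h0}
\sum_ih_i(0)=F(x_0)-\mathcal L(x_0)\le2\kappa\sigma^2+\sigma^2/2\le3\kappa\sigma^2 .
\end{equation}

\emph{Step 2: one map for all scales.} For a nonzero sequence $D\in(\R^p)^N$, choose the power of two $\rho_0$ with $\rho_0/2\le\|D\|_\infty<\rho_0$. With $\tau=2\|D\|_\infty/\rho_0-1$, set
\[
\bar\Phi(D)=(1-\tau)\,\rho_0\Phi(D/\rho_0)+\tau\,2\rho_0\Phi\big(D/(2\rho_0)\big),\qquad\bar\Phi(0)=0 .
\]
This map is continuous. It is $(\Lambda+12)$-Lipschitz on each closed shell $\rho_0/2\le\|D\|_\infty\le\rho_0$, because $\|\Phi\|\le2$. By subdividing segments, it is $13\Lambda$-Lipschitz everywhere.

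Let $D^i=(d_1^i,\dots,d_N^i)$ and $y^i=\bar\Phi(D^i)$. Apply the Lipschitz bound to each term of \eqref{Q}, and then use \eqref{gain}:
\begin{equation}\label{energy}
\|y\|_Q^2\le169\Lambda^2\sum_{k=1}^N\|d_k\|_Q^2\le676\Lambda^2N\Delta .
\end{equation}

\emph{Step 3: the point $y^i$ is good for agent $i$.} Let $B^i=\max_kB_k^i$. We claim that
\begin{equation}\label{good}
h_i(y^i)\le2B^i+5\zeta\big(2h_i(0)+64M\|D^i\|_\infty^2\big).
\end{equation}
If $D^i=0$, this holds because the model is exact at $x_0^i$. Otherwise let $\rho$ be either of the two scales in the definition of $\bar\Phi(D^i)$, so that $\|D^i\|_\infty\le\rho\le4\|D^i\|_\infty$. Consider the full run of the rule on $\psi=\psi_{i,\rho}$ with input $D^i/\rho$.

If $\max_{j<k}\|d_j^i\|\ge\zeta\rho$, the agent made all queries of steps $1,\dots,k$ of this run before computing $x_k$. Therefore $\psi_k(d_k^i/\rho)\le B^i/\nu_{i,\rho}$. The remaining indices form an initial segment, and all but the last of them have $\|d_k^i\|<\zeta\rho$. For these, the tangent at $x_0^i$ gives
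\[
\psi_k(d_k^i/\rho)\le\psi(d_k^i/\rho)\le\psi(0)+\nabla\psi(0)^Td_k^i/\rho+2\zeta\le B^i/\nu_{i,\rho}+2\zeta .
\]
So \eqref{hyp} holds with $b=B^i/\nu_{i,\rho}+2\zeta$, and $h_i(\rho\Phi(D^i/\rho))\le2B^i+5\zeta\nu_{i,\rho}$. Convexity of $h_i$ now gives \eqref{good}.

\emph{Step 4: progress.} By \eqref{gain}, $\sum_iB^i\le N\Delta$ and $m\sum_i\|D^i\|_\infty^2\le4N\Delta$. Combining \eqref{L} with \eqref{h0}--\eqref{good} yields
\begin{align*}
F_*\le F(x_0+y)&=\mathcal L(x_0+y)+\sum_ih_i(y^i)\\
&\le V+2\xi+(676\Lambda^2+2+1280\zeta\kappa)N\Delta+30\zeta\kappa\sigma^2\\
&\le V+P\Delta+\sigma^2/8 .
\end{align*}
Since $2P\xi=\sigma^2/8$, this says $F_*-V\le P(V'-V)+\sigma^2/4$. Consequently
\[
F_*-V'\le\Big(1-\frac1P\Big)(F_*-V)+\frac{\sigma^2}{4P}\le\Big(1-\frac1{2P}\Big)\frac{\sigma^2}2 .
\]

The initial model is a quadratic with Hessian $Q$ that agrees with $F$ to first order at $x_{\rm in}$. Thus \eqref{inv} holds in the first phase with $\sigma=\|\nabla F(x_{\rm in})\|_{Q^{-1}}$. The result follows from $\|x_0-x_*\|_Q\le2\sigma$ and both sides of \eqref{smooth}.
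\end{proof}

The next four lemmas concern the rule of Section \ref{sgen}. The first bounds how often a Gram matrix can double.

\begin{lemma}\label{Lchain}
In any increasing chain of subsets of $\{1,\dots,N\}$, fewer than $s$ consecutive pairs $S\subset S'$ violate $G_j(S')\preceq2G_j(S)$. In particular, every core has fewer than $s$ elements.
\end{lemma}
\begin{proof}
For a nonzero $G_j(S)$, the product of the nonzero eigenvalues is, up to sign, a coefficient of an integer characteristic polynomial. It therefore lies between $1$ and $(4Nq/r^2)^q$. While the rank is constant this product does not decrease, and each violation doubles it. The rank increases at most $q$ times. So there are at most $q+q^2\log(4Nq/r^2)<s$ violations. Each addition to a core is a violation.
\end{proof}

Next we remove outliers at successively finer levels, without disturbing the weighted means at coarser levels.

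\begin{lemma}\label{Lweights}
For each shift $a$ and each $D\in\B^N$, one can choose $l_1,\dots,l_J$ and weights $(\theta_k)_{k\in S_J}$ with sum $N$ so that the following hold.
\begin{enumerate}
\item[(i)] $U_{k,J}U_{k,J}^T\preceq G_J(S_J)/N_J$ for all $k\in S_J$.
\item[(ii)] On $S_J$, $\theta_k-1$ is a linear function of $U_{k,J}$, and $|\theta_k-1|\le1/(4s)$.
\item[(iii)] Let $y_a(D)=\frac1N\sum_{k\in S_J}\theta_k[d_k]_J\in2\B$. If $D$ and $D'$ have the same level-$j$ data, then $\|y_a(D)-y_a(D')\|\le4\sqrt p\,r_j$. If $j=J$, the two points coincide.
\end{enumerate}
\end{lemma}
\begin{proof}
We construct $S_j$ and weights $\theta^{(j)}$ on $S_j$, depending only on the level-$j$ data, such that
\begin{equation}\label{lev}
U_{k,j}U_{k,j}^T\preceq G_j(S_j)/N_j,\qquad|\theta_k^{(j)}-1|\le\frac j{4Js}\qquad(k\in S_j).
\end{equation}
For $j=0$ take $\theta^{(0)}_k=1$.

For $j\ge1$, peel $S_{j-1}$ at level $j$ in $s$ blocks of $N_j$ peelings each. By Lemma \ref{Lchain}, for some block the Gram matrix before it is at most twice the Gram matrix after it. Let $l_j$ be the first such block. The Gram matrices of the $N_j$ cores deleted in this block then sum to at most $G_j(S_j)$. Each of them dominates $U_{k,j}U_{k,j}^T$ for every $k\in S_j$. This proves the first part of \eqref{lev}.

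At most $s^2N_j=N_{j-1}/(16Js)$ indices were deleted from $S_{j-1}$. By \eqref{lev} at level $j-1$, the matrix $G=G_{j-1}(S_j)$ satisfies $G\succeq\frac12G_{j-1}(S_{j-1})$. For $k\in S_{j-1}$, the vector $U_{k,j-1}$ therefore lies in the range of $G$, and $U_{k,j-1}^TG^+U_{k,j-1}\le2/N_{j-1}$. For $k\in S_j$ define
\[
\theta_k^{(j)}=\theta_k^{(j-1)}+U_{k,j-1}^TG^+\sum_{k'\in S_{j-1}\setminus S_j}\theta_{k'}^{(j-1)}U_{k',j-1}.
\]
By the Cauchy--Schwarz inequality, the correction is at most $4s^2N_j/N_{j-1}=1/(4Js)$ in absolute value. This completes \eqref{lev}, and $\theta=\theta^{(J)}$ satisfies (i) and (ii).

The correction preserves the weighted sum of the vectors $U_{k,j-1}$. These contain all coarser data as subvectors. Hence, for every $j$,
\[
\sum_{k\in S_J}\theta_kU_{k,j}=\sum_{k\in S_j}\theta_k^{(j)}U_{k,j}.
\]
For $j=0$ this gives $\sum\theta_k=N$. For $j\ge1$ it shows that $\frac1N\sum_{k\in S_J}\theta_k[d_k]_j$ is determined by the level-$j$ data. That point is within $2\sqrt p\,r_j$ of $y_a(D)$, and equals it when $j=J$. This proves (iii) for $j\ge1$. The case $j=0$ follows from $y_a(D)\in2\B$.
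\end{proof}

The queries guarantee that each of these weighted means is good. A regret bound shows this up to an error, and the absence of outliers lets us cancel the error by tilting the weights.

\begin{lemma}\label{Lregret}
If \eqref{hyp} holds, then $\psi(y_a(D))\le2b+5\sqrt p\,r$ for every shift $a$.
\end{lemma}
\begin{proof}
Fix $a$, and consider any track with this shift and with the integers $l_j$ of Lemma \ref{Lweights}. Identify $\alpha\in\R^{p+1}$ with the affine function $d\mapsto\alpha^T(1,d)$. Let $\mathcal K$ and $\mathcal K_k\subset\mathcal K$ be the closed convex sets of affine minorants on $2\B$ of $\psi$ and $\psi_k$, respectively. Put
\[
\Psi_k(\alpha)=\alpha^Tv_k-\frac1{2\beta}\|\alpha\|_{\Gamma_k}^2,\qquad\Psi_k^*=\max_{\mathcal K}\Psi_k .
\]
Since $0\in\mathcal K$, we have $\Psi_0^*=0$.

The support function of $\mathcal K$ is $\psi^\circ$ on $\mathcal U$ and $+\infty$ elsewhere. By Fenchel duality, $\Psi_{k-1}^*$ is the minimum over $\mathcal U$ of the function in \eqref{sub}. Comparison with $u=0$ shows that this minimum is attained in $E$. The same statements hold with $\psi_k,\mathcal K_k$ in place of $\psi,\mathcal K$. The function in \eqref{sub} formed with $\psi_k$ is nonnegative and majorizes the tangents found at step $k$. Lemma \ref{Lcog} thus gives $\max_{\mathcal K_k}\Psi_{k-1}\ge\Psi_{k-1}^*-\upsilon$.

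Let $\alpha^*$ and $\hat\alpha$ maximize $\Psi_{k-1}$ over $\mathcal K$ and $\mathcal K_k$. Strong concavity gives
\begin{equation}\label{conc}
\Psi_{k-1}(\alpha)\le\Psi_{k-1}^*-\frac1{2\beta}\|\alpha-\alpha^*\|_{\Gamma_{k-1}}^2\qquad(\alpha\in\mathcal K).
\end{equation}
In particular $\|\hat\alpha-\alpha^*\|\le\sqrt{2\beta\upsilon}/r=r/3$. Also $\|u_k\|\le\sqrt5$. If $k\in S_J$ is not the exceptional index of \eqref{hyp}, it follows that
\[
u_k^T\alpha^*\le\psi_k([d_k]_J)+r\le b':=b+2\sqrt p\,r .
\]

Now $\Psi_k(\alpha)=\Psi_{k-1}(\alpha)+\omega_k\alpha^Tu_k-(\alpha^Tu_k)^2/(2\beta)$. Maximizing the last two terms shows that $\Psi_k^*\le\Psi_{k-1}^*+2\beta$ for every $k$. For nonexceptional $k$, dropping the last term and using \eqref{conc} also gives
\[
\Psi_k^*\le\Psi_{k-1}^*+2b'+2\beta\tau_k,\qquad\tau_k=\|u_k\|_{\Gamma_{k-1}^{-1}}^2 .
\]
Moreover,
\[
\sum_k\min\{1,\tau_k\}\le\sum_k\log(1+\tau_k)=\log\frac{\det\Gamma_N}{\det\Gamma_0}\le(p+1)\log\Big(1+\frac{5N}{r^2}\Big)\le s-1 .
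\]
Summing over $k$, we obtain $\Psi_N^*\le2Nb'+2\beta s$.

Let $\alpha\in\mathcal K$ be the tangent of $\psi$ at $y_a(D)$, so that $\|\alpha\|\le\sqrt5$. Put $\alpha_k=\alpha^Tu_k$ and $X=(\sum_{k\in S_J}\alpha_k^2)^{1/2}\le5\sqrt N$. Then $\|\alpha\|_{\Gamma_N}\le X+3r$. Choosing $\beta$ between $X+3r$ and $2(X+3r)$ gives
\begin{equation}\label{reg}
\sum_{k\in S_J}\omega_k\alpha_k\le2Nb'+5s(X+3r)
\end{equation}
for each of the weightings $\omega_k=1\pm c_{k,o}$.

Suppose that $z_k$ is a linear function of $U_{k,J}$ with $|z_k|\le1/s$ on $S_J$. Expanding on the core gives $z_k=\sum_oc_{k,o}z_{(o)}$, where the core values satisfy $\sum_o|z_{(o)}|\le1$. So $1+z$ is a convex combination of these weightings, and \eqref{reg} holds with $\omega=1+z$.

We have $\sum_k\theta_k\alpha_k=N\psi(y_a(D))$, so there is nothing to prove if $X=0$. Otherwise take $z_k=\theta_k-1+5s\alpha_k/X$. The number $\alpha_k$ is linear in $U_{k,J}$, so Lemma \ref{Lweights}(i) gives $|\alpha_k|\le X/(10s^2)$. With Lemma \ref{Lweights}(ii), this shows $|z_k|\le1/s$. Inequality \eqref{reg} becomes
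\[
N\psi(y_a(D))+5sX\le2Nb'+5sX+15sr .
\]
Since $N\ge15s$, the lemma follows.
\end{proof}

It remains to merge the points $y_a(D)$ into a Lipschitz function of $D$. For a finite sequence $Y$, let $\mathcal C_t(Y)$ be the intersection of the convex hulls $\conv Y_S$ over all subsequences $Y_S$ that omit at most $t$ terms.

\begin{lemma}\label{Lcenter}
Let $t(p+1)^J<H$. There is a $16p^{3/2}HKJ$-Lipschitz map $\Xi:(2\B)^H\to2\B$ such that $\Xi(Y)$ is within $\sqrt p\,r$ of $\conv Y_S$ whenever $Y_S$ omits at most $t$ terms.
\end{lemma}
\begin{proof}
We first show that, if $(p+1)t'<H$, every $z\in\mathcal C_{(p+1)t'}(Y)$ is within $\|Y-Y'\|_\infty$ of $\mathcal C_{t'}(Y')$. For each $S$ omitting at most $t'$ indices, intersect $\conv Y'_S$ with the closed ball of that radius about $z$. Any $p+1$ of the sets $S$ have a common part $S'$ omitting at most $(p+1)t'$ indices. Since $z\in\conv Y_{S'}$, the ball meets $\conv Y'_{S'}$. Helly's theorem gives the claim.

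Let $\vartheta$ be uniform on $[0,1)$. Put $Y^{(0)}=0$ and $Y^{(j)}=r_j\lfloor Y/r_j+\vartheta\rfloor$ for $1\le j\le J$, and let $t_j=t(p+1)^{J-j}$. Start from $z_0=0\in\mathcal C_{t_0}(Y^{(0)})$, and let $z_j$ be the point of $\mathcal C_{t_j}(Y^{(j)})$ nearest to $z_{j-1}$. By the claim, $z_j$ exists and $\|z_j-z_{j-1}\|\le4\sqrt p\,r_{j-1}$.

Let $\Xi(Y)$ be the projection onto $2\B$ of the expectation of $z_J$. Each value of $z_J$ is within $\sqrt p\,r$ of the convex set $\conv Y_S\subset2\B$, and hence so is $\Xi(Y)$.

If the roundings of $Y$ and $Y'$ first differ at level $j$, then $z_{j-1}=z'_{j-1}$. Since $K\ge2$, this gives $\|z_J-z'_J\|\le16\sqrt p\,Kr_j$. The event has probability at most $pH\|Y-Y'\|_\infty/r_j$. Summing over $j$ gives the Lipschitz bound.
\end{proof}

We can now state the main result.

\begin{theorem}\label{T1}
There is an absolute constant $C$ with the following property. Let Assumption \ref{A1} hold with $\kappa\ge4$, let $0<\epsilon\le1/2$, and let $1\le J\le\log\kappa$ be an integer. For all $n$, $W$, $\lambda$ and $x_{\rm in}$, Algorithm \ref{alg} with the rule of Section \ref{sgen} finds an $\epsilon$-solution of \eqref{P} within
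\[
T=(p\log\kappa)^{CJ}\,\kappa^{4/J}\log(1/\epsilon)
\]
iterations and $T\sqrt{\kappa_\lambda}\log(2\kappa_\lambda)$ communication rounds. If $p\le\kappa$, a suitable $J$ gives
\[
T\le\exp\Big(O\big(\sqrt{\log\kappa\,\log(p\log\kappa)}\big)\Big)\log(1/\epsilon).
\]
\end{theorem}
\begin{proof}
Call $D$ \emph{$a$-padded} if, for all $k$ and all $1\le j\le J$, every coordinate of $d_k/r_j+a/H$ is at distance at least $1/(2H)$ from the integers. Each of these $NpJ$ conditions excludes at most one shift.

If the data of two $a$-padded sequences first differ at level $j$, the sequences are at least $r_j/H$ apart. By Lemma \ref{Lweights}(iii) at level $j-1$, the map $y_a$ is $4\sqrt p\,KH$-Lipschitz on the $a$-padded sequences. Extend each coordinate to $\B^N$ with the same Lipschitz constant (McShane's extension), and project onto $2\B$. This gives a $4pKH$-Lipschitz map $\tilde y_a$.

Using Lemma \ref{Lcenter} with $t=NpJ$, define
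\[
\Phi(D)=\Xi\big(\tilde y_0(D),\dots,\tilde y_{H-1}(D)\big).
\]
This map does not depend on $\psi$, and it is Lipschitz with constant $\Lambda=64p^{5/2}H^2K^2J$. For all but $t$ shifts, $\tilde y_a(D)=y_a(D)$. Under \eqref{hyp}, Lemmas \ref{Lregret} and \ref{Lcenter} and convexity give $\psi(\Phi(D))\le2b+6\sqrt p\,r=2b+\zeta$. So the rule has type $(N,A,\Lambda,\zeta)$.

With $\zeta=1/(240\kappa)$, the bound \eqref{size} gives $P\le(p\log\kappa)^{O(J)}\kappa^{4/J}$. By Proposition \ref{Pmain}, $O(P\log(\kappa/\epsilon))$ phases suffice, which yields both counts. For the last statement take $J=\lceil\sqrt{\log\kappa/\log(p\log\kappa)}\rceil$.
\end{proof}

The analysis of the variant relies on the following known result.

\begin{proposition}[{\cite[Thm.~1.1]{fs}}]\label{Pfs}
Assign a nonempty compact convex subset of $\R^p$ to each point of a metric space. If the restriction of this assignment to every set of at most $2^p$ points has a $1$-Lipschitz selection, then the whole assignment has a Lipschitz selection whose constant depends only on $p$.
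\end{proposition}

\begin{theorem}\label{T2}
For each $p$ there is a constant $C_p$ with the following property. Let Assumption \ref{A1} hold with $\kappa\ge4$, and let $0<\epsilon\le1/2$. For all $n$, $W$, $\lambda$ and $x_{\rm in}$, Algorithm \ref{alg} with the rule of Section \ref{sfix} finds an $\epsilon$-solution of \eqref{P} within
\[
T=C_p(\log\kappa)^{2p+9}\log(1/\epsilon)
\]
iterations and $T\sqrt{\kappa_\lambda}\log(2\kappa_\lambda)$ communication rounds.
\end{theorem}
\begin{proof}
Assume \eqref{hyp}, and let $\alpha$ be a tangent of $\psi$ at a point of $2\B$. We first show that $\alpha(\bar d_k)>2b+4r$ for at most $t=O_p(\log^2(1/\zeta))$ indices $k$.

Discard the exceptional index, so that $\psi_k(\bar d_k)\le b+r$. Cover $(2b+4r,1]$ by $O(p\log(1/r))$ intervals of the form $(\tau,\tau+\tau/(4p+4)]$ with $\tau\ge2b+4r$. Group the indices by the interval containing $\alpha(\bar d_k)$.

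Let $k$ belong to a group, and let $S$ be a nonempty set of at most $p+1$ earlier members. An affine combination of these has at most $p$ negative coefficients. Hence, on $E_S$,
\[
\psi\ge\alpha\ge\tau-\frac{2p\tau}{4p+4}>\frac\tau2\ge b+2r .
\]
Lemma \ref{Lcog} gives $\psi_k>b+r$ on $E_S$, so $\bar d_k\notin E_S$.

Apply this to a simplex of largest volume formed by the earlier members, with volume measured in their affine hull. Either $\bar d_k$ leaves that hull, or one of its barycentric coordinates exceeds $2$ in absolute value. In the second case the largest volume doubles. A nondegenerate $j$-dimensional grid simplex in $2\B$ has volume between $(r/\sqrt p)^j/j!$ and $4^j/j!$. So each group has $O(p^2\log(p/r))$ members, which proves the count.

Choose $C'_p$ so that $N>(p2^p+1)t$. Given at most $2^p$ sequences in $\B^N$, stack them into one sequence $Y$ of $N$ points in dimension at most $p2^p$. Helly's theorem gives a point of $\mathcal C_t(Y)$. Its blocks lie in the sets $\mathcal C_t(D)$ of the respective sequences. The point lies in $\conv Y$, so the blocks are convex combinations with common coefficients, and they form a $1$-Lipschitz selection. Proposition \ref{Pfs} now provides a map $\Phi(D)\in\mathcal C_t(D)$ with $\Lambda=O_p(1)$.

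Take $\alpha$ to be the tangent at $\Phi(D)$. All but $t$ of the points satisfy $\alpha(d_k)\le2b+5r$, and $\Phi(D)$ is in their convex hull. Hence $\psi(\Phi(D))\le2b+\zeta$. Proposition \ref{Pmain} applies with $N,P=O_p(\log^2\kappa)$ and $A=O_p((\log\kappa)^{2p+3})$, which gives both counts.
\end{proof}

The first two remarks below describe the limits of any improvement. The third returns to the setting of \cite{xu}.

\begin{remark}
The restriction on the dimension is necessary. At a fixed small accuracy, a deterministic method needs order $\min\{p,\sqrt\kappa\}$ queries, up to a logarithmic factor, even for a single agent \cite[Ch.~7]{ny}. Together with Theorem \ref{T1}, this shows that $\kappa^{o(1)}$ iterations suffice on all networks if and only if $p=\kappa^{o(1)}$.
\end{remark}

\begin{remark}
For $\lambda m\le1$ and small $\epsilon$, a communication bound independent of $n$ must be of order at least $\sqrt{\kappa_\lambda}\log(1/\epsilon)$. Take a path with edge weights $1/3$, $p=1$ and $x_{\rm in}=0$. Let $f_i(y)=\frac m2y^2$ for $i\ge2$, and $f_1(y)=\frac m2y^2\pm y$. As $n\to\infty$, $x_*^i$ becomes proportional to $\mathrm e^{-\mu i}$, where $2(\cosh\mu-1)=3\lambda m$. Thus $\mu\le\sqrt{3\lambda m}$, and in the limit $\|x_*\|_Q^2\le2m\|x_*\|^2$. After $t$ rounds, the outputs of agents $i>t+1$ do not depend on the sign. For one of the two signs, the relative error is therefore at least $\frac12\mathrm e^{-2\mu(t+1)}$ in the limit.
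\end{remark}

\begin{remark}
Suppose the Hessians are available and $L$-Lipschitz. Once $F(x)-F_*\le m^3/(2L^2)$, we have $\|x-x_*\|\le m/L$, and Newton's method converges quadratically. Theorems \ref{T1} and \ref{T2} thus bound the number of iterations needed to enter the superlinear regime.

The iteration bounds use only that $Q$ is a graph Laplacian plus a diagonal matrix with entries at least $m$, tensored with $I$. They therefore also cover the optimal control problem of \cite{xu} when its control weight is a multiple of the identity. That problem has this form on the product of the network with a path. Its noncausal optimal trajectory can be approximated in a number of iterations independent of the horizon, provided all time instants are queried in parallel.
\end{remark}

\section{CONCLUSION}\label{s5}
For smooth strongly convex costs, the penalized problem can be solved on every network in $\kappa^{o(1)}\log(1/\epsilon)$ iterations when $p=\kappa^{o(1)}$. For fixed $p$, the dependence on $\kappa$ is polylogarithmic. In these regimes the saving in iterations costs little additional communication in the worst case. It remains open whether a bound polynomial in both $p$ and $\log\kappa$ holds, and whether there is a query rule cheap enough for practical use.

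\end{document}
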